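# Bilevel O-D matrix estimation: convex penalization and the exact approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the least squares estimation of an origin-destination (O-D) matrix from a prior matrix and link counts under user equilibrium. We determine how well this bilevel program can be solved in polynomial time when the link costs are separable polynomials whose slopes, on the relevant flow range, are bounded away from zero on the counted links. The answer depends on a parameter $\kappa$, which compares the weight of the counts with that of the prior, and a parameter $\beta\in[0,1]$, which measures how fully the counts cover the congestible links. A convex program, obtained by penalizing the equilibrium gap, achieves the ratio $1+\kappa^2/(2+2\sqrt{1+\beta\kappa^2})$ up to an arbitrarily small additive error. For all fixed rational $\kappa$ and $\beta$, every smaller ratio is NP-hard to achieve, even in acyclic networks with affine costs. For fixed $\beta>0$ and convex costs, including those of BPR type, one elastic demand assignment attains the threshold asymptotically as $\kappa\to\infty$. The same threshold governs road pricing with affine costs and quadratic flow and toll targets.

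**Keywords** Bilevel programming · O-D matrix estimation · Road pricing · Partial penalization · Convex relaxation · Hardness of approximation

## 1 Introduction

In this paper, we study the global solution of the bilevel O-D matrix estimation problem, also known as the demand adjustment problem (DAP). Dempe and Zemkoho (2012) treated it, alongside road pricing, by moving the optimal value constraint of the traffic assignment problem into the leader's objective. Assuming that this penalization is exact, a property called partial calmness (Ye and Zhu 1995), they obtained Karush-Kuhn-Tucker (KKT) type conditions intended as a basis for algorithms. Such conditions are local. They leave open how close to the optimal value an efficient algorithm can be guaranteed to get.

We answer this question for the least squares objective. Instead of a penalty parameter large enough for exactness, we take the largest one for which convexity is guaranteed. The penalized problem is then not exact, but its error can be bounded. Unless P = NP, no polynomial time algorithm has a better bound.

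The remainder of this section presents the model, earlier work and the main theorem. The algorithm is analyzed in Sect. 2 and the matching hardness result is proved in Sect. 3. Both are carried over to road pricing in Sect. 4.

Let $\mathscr G=(\mathscr N,\mathscr A)$ be a directed network with $\alpha$ links, possibly parallel, and let $\mathscr W$ be a set of $\omega$ O-D pairs. The routes of a pair are all the simple paths joining it, and at least one exists. There are no route capacities. For a demand $d\in\mathbb R^\omega_+$, let $V(d)$ be the set of link flows $v=\sum_w v^w$, where $v^w\ge0$ is a flow of value $d_w$ from the origin to the destination of $w$. Each link has a positive, continuous and nondecreasing cost $t_a(v_a)$. The user equilibria form the solution set $S(d)$ of the problem to minimize

$$f(v)=\sum_{a\in\mathscr A}\int_0^{v_a}t_a(x)\,dx\quad\text{subject to } v\in V(d)$$

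(Beckmann et al. 1956). Write $\vartheta_w(y)$ for the least route cost of $w$ under link costs $y\ge0$. For $v\in V(d)$ we have

$$y^\top v\ge d^\top\vartheta(y),\qquad\text{and}\qquad v\in S(d)\iff t(v)^\top v=d^\top\vartheta(t(v)).\tag{1.1}$$

For a weight vector $g\ge0$, put $\|u\|_g^2=\sum_i g_iu_i^2$. Given a prior matrix $\hat d$ and counts $\hat v$, the DAP is to

$$\text{minimize } F(d,v)=\|d-\hat d\|_g^2+\|v-\hat v\|_c^2\quad\text{subject to } d\in D,\ v\in S(d).\tag{1.2}$$

Here $D\subset\mathbb R^\omega_+$ is a polytope containing $\hat d$, all $g_w$ are positive, and $c_a\ge0$, with $c_a=0$ on uncounted links. This is the generalized least squares criterion of Cascetta (1984) in the bilevel setting of Fisk (1988) and Yang et al. (1992). The feasible set is compact, and we denote the optimal value by $F^*$.

Let $I=\prod_a I_a$ be a product of nondegenerate compact intervals in $\mathbb R_+$ that contains $S(d)$ for all $d\in D$. For instance, each $I_a$ may run from zero to the largest total demand. An *assignment matrix* is a matrix $P\in\{0,1\}^{\alpha\times\omega}$ whose column $w$ is the incidence vector of a route of $w$. We work with numbers $s_a\ge0$, $\beta\in[0,1]$ and $\kappa>0$ such that:

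- **(A1)** $c_a\le\dfrac{t_a(x)-t_a(x')}{x-x'}\le s_a$ for all $a$ and all distinct $x,x'\in I_a$.
- **(A2)** $c_a\ge\beta s_a$ for all $a$.
- **(A3)** $\|Pu\|_s\le\kappa\|u\|_g$ for all $u\in\mathbb R^\omega$ and all assignment matrices $P$.

Suppose that all slopes are bounded on $I$, and that those of the counted links are bounded away from zero. Then (A1) holds after multiplying $F$ by a constant. Conditions (A2) and (A3) always hold with $\beta=0$ and $\kappa^2\ge(\sum_a s_a)(\sum_w1/g_w)$. As an example, take unit slopes, a count on every link and $F=\gamma_1\|d-\hat d\|^2+\gamma_2\|v-\hat v\|^2$. After rescaling, $\beta=1$ and $\kappa=\sqrt{\gamma_2/\gamma_1}\,\max_P\|P\|$.

Three lines of earlier work are relevant.

*Descent methods* adjust the prior using exact or approximate derivatives of the equilibrium flow; see Spiess (1990), Lundgren and Peterson (2008), and the recent comparison by Li et al. (2026). They aim at local solutions. We will see that the prior itself can be a strict local minimizer whose value is arbitrarily close to $(1+\kappa^2)F^*$.

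*One level models* replace the equilibrium constraint by something more tractable. The elastic demand model of Nguyen (1977) and the relaxations of Nie and Zhang (2010) and Shen and Wynter (2012) are the closest predecessors of our algorithms. Wollenstein-Betech et al. (2019) relax the KKT reformulation. The gap function that we use is classical (Hearn 1982), and so is its penalization in bilevel programming (Marcotte and Zhu 1996). We know of no earlier bound on the approximation ratio of such a model for (1.2).

*Complexity results* are available for network design (Roughgarden 2006; Gairing et al. 2017), restricted tolls (Hoefer et al. 2008), taxes in atomic games (Paccagnan and Gairing 2021) and bilevel linear programs with one leader variable (Sugishita and Carvalho 2025). We know of no inapproximability result for (1.2).

To state the main theorem, let $\bar\mu$ be the positive root of $\kappa^2\mu^2=4(\beta+\mu)$, and set

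$$R(\kappa,\beta)=1+\frac1{\bar\mu}=1+\frac{\kappa^2}{2+2\sqrt{1+\beta\kappa^2}}.\tag{1.3}$$

**Theorem 1.1** (Approximation threshold of the DAP) *Fix rational numbers $\kappa>0$ and $\beta\in[0,1]$. Consider the instances of (1.2) with rational data and polynomial link costs that satisfy (A1)–(A3).*

*(i) Given $\eta>0$, one can compute, in time polynomial in the input size and $\log(1/\eta)$, a demand $d\in D$ with $F(d,v)\le R(\kappa,\beta)F^*+\eta$ for all $v\in S(d)$.*

*(ii) For every $\varepsilon>0$, it is NP-hard to distinguish $F^*\le Z$ from $F^*\ge(R(\kappa,\beta)-\varepsilon)Z$, where $Z>0$ is part of the input. This holds even if the network is acyclic, the costs are affine and $D$ is a box.*

In particular,

$$R(\kappa,0)=1+\frac{\kappa^2}4,\qquad R(\kappa,1)=\frac{1+\sqrt{1+\kappa^2}}2.$$

Keeping the prior unchanged has ratio $1+\kappa^2$. If congestible links may go uncounted, no efficient method can improve on this by more than a factor of four in the worst case. For fixed $\beta>0$, the threshold drops to the order of its square root.

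## 2 The convex penalization approach

We write $\|y\|_{1/s}^2=\sum_{a:s_a>0}y_a^2/s_a$ and $\mathscr E(v,v')=(t(v)-t(v'))^\top(v-v')$. Inequality (2.2) below is the monotonicity property of Dafermos and Nagurney (1984).

**Lemma 2.1** (Stability of the equilibrium) *Assume (A3) and the upper bound in (A1). For $v,v'\in I$ and $u\in\mathbb R^\omega$,*

$$\big|u^\top\big(\vartheta(t(v))-\vartheta(t(v'))\big)\big|\le\kappa\|u\|_g\,\mathscr E(v,v')^{1/2}.\tag{2.1}$$

*If $d,d'\in D$, $v\in S(d)$ and $v'\in S(d')$, then*

$$\mathscr E(v,v')\le(d-d')^\top\big(\vartheta(t(v))-\vartheta(t(v'))\big),\tag{2.2}$$

$$\mathscr E(v,v')\le\kappa^2\|d-d'\|_g^2.\tag{2.3}$$

*Proof* Put $h=t(v)-t(v')$. Then $h_a=0$ whenever $s_a=0$, and $\|h\|_{1/s}^2\le\mathscr E(v,v')$. On the segment from $t(v')$ to $t(v)$, the map $\vartheta$ is continuous and piecewise affine. On each piece its derivative is $P^\top h$ for an assignment matrix $P$. Since $|u^\top P^\top h|\le\kappa\|u\|_g\|h\|_{1/s}$, integration gives (2.1).

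By (1.1), $t(v)^\top(v-v')\le(d-d')^\top\vartheta(t(v))$. Adding the symmetric inequality gives (2.2). Finally, (2.1) and (2.2) imply (2.3). □

Let $(d^*,v^*)$ be optimal and $v^0\in S(\hat d)$. Under (A1) and (A3), inequality (2.3) yields

$$F(\hat d,v^0)\le\big(\|v^*-\hat v\|_c+\kappa\|d^*-\hat d\|_g\big)^2\le(1+\kappa^2)F^*.$$

Local optimality of the prior does not improve this bound, even when $\beta=1$. Take two parallel links with costs $1+v_1$ and $2$, and set $c=s=(1,0)$, $\hat v_1=0$, $g=\kappa^{-2}$, $D=[0,2]$ and $\hat d\in(1,2)$. The objective becomes $(d-\hat d)^2/\kappa^2+\min\{d,1\}^2$. The prior is a strict local minimizer of value $1$, whereas $F^*\to1/(1+\kappa^2)$ as $\hat d\downarrow1$.

We now introduce the penalized problem. If the link costs are frozen at $y$, the optimal value constraint of the follower reads $y^\top v-d^\top\vartheta(y)\le0$. We treat $y$ as a variable and penalize both this constraint and the relation $y=t(v)$.

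Let $\mathscr A'=\{a: s_a>c_a\}$. Outside $\mathscr A'$, the cost $t_a$ is affine on $I_a$ with slope $s_a$. Hence

$$\Omega=\{(d,v,y): d\in D,\ v\in V(d)\cap I,\ y_a\in t_a(I_a)\ \forall a,\ y_a=t_a(v_a)\ \forall a\notin\mathscr A'\}$$

is a polytope. For $a\in\mathscr A'$ and $\mu>0$, put

$$\Theta_a(v_a,y_a)=\max_{x\in I_a}\big(y_a-t_a(x)-c_a(v_a-x)\big)\big(y_a-t_a(x)-s_a(v_a-x)\big),\qquad M_a=\frac{\mu+2c_a/s_a}{s_a-c_a}.$$

Taking $x=v_a$ shows that $\Theta_a\ge0$ on $\Omega$. By (A1), $\Theta_a=0$ when $y_a=t_a(v_a)$. The construction follows the idea of representing a monotone graph by a supremum over its points (Fitzpatrick 1988). The penalized problem is to minimize over $\Omega$ the function

$$H_\mu(d,v,y)=F(d,v)+\mu\big(y^\top v-d^\top\vartheta(y)\big)+\sum_{a\in\mathscr A'}M_a\Theta_a(v_a,y_a).\tag{2.4}$$

The penalty is not convex. We use the curvature of $F$ to compensate, as in the convex first stage of the method of Blake and Zisserman (1987).

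**Lemma 2.2** (Convexity of the penalized problem) *Under (A1)–(A3), $H_\mu$ is convex on $\Omega$ for $0<\mu\le\bar\mu$.*

*Proof* Since $d\ge0$, we have $-d^\top\vartheta(y)=\max_P(-y^\top Pd)$. Thus $H_\mu$ is the pointwise maximum of quadratic polynomials indexed by $P$ and by points $x_a\in I_a$, $a\in\mathscr A'$. It suffices to show that their quadratic parts are nonnegative in every direction $(u,p,h)$ with $h_a=s_ap_a$ for $a\notin\mathscr A'$.

Such a quadratic part equals

$$\|u\|_g^2-\mu h^\top Pu+\sum_aQ_a,$$

where $Q_a=c_ap_a^2+\mu p_ah_a$ for $a\notin\mathscr A'$, and

$$Q_a=c_ap_a^2+\mu p_ah_a+M_a(h_a-c_ap_a)(h_a-s_ap_a)\quad\text{for }a\in\mathscr A'.$$

In the latter case put $m_a=(\mu+c_a/s_a)/s_a$, so that $m_a\le M_a$. Comparing coefficients gives

$$Q_a=m_ah_a^2+(M_a-m_a)(h_a-s_ap_a)^2\ge(\beta+\mu)h_a^2/s_a.$$

If $s_a=c_a>0$, then $Q_a=(1+\mu)h_a^2/s_a$. If $s_a=0$, then $h_a=0$ and $Q_a=0$. By (A3), the quadratic part is therefore at least

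$$\|u\|_g^2-\mu\kappa\|u\|_g\|h\|_{1/s}+(\beta+\mu)\|h\|_{1/s}^2.$$

This is nonnegative because $\mu^2\kappa^2\le4(\beta+\mu)$. □

**Lemma 2.3** (Recovery of a feasible point) *Assume (A1) and let $\mu>0$. If $(d,v,y)\in\Omega$ and $v'\in S(d)$, then $H_\mu(d,v',t(v'))=F(d,v')$ and*

$$H_\mu(d,v,y)\ge\|d-\hat d\|_g^2+\frac{\mu}{1+\mu}\|v'-\hat v\|_c^2.$$

*Proof* The equality follows from (1.1) and the vanishing of $\Theta_a$ on the graph of $t_a$.

For the inequality, put $p=v-v'$ and $h=y-t(v')$. By (1.1), $d^\top\vartheta(y)\le y^\top v'$ and $t(v')^\top p\ge0$. Hence

$$y^\top v-d^\top\vartheta(y)\ge h^\top p.\tag{2.5}$$

For $a\notin\mathscr A'$ we have $h_ap_a=c_ap_a^2$. For $a\in\mathscr A'$, use $\Theta_a\ge0$ and $M_a\ge\mu/(s_a-c_a)$, and then take $x=v_a'$ in the definition of $\Theta_a$. This gives

$$\mu h_ap_a+M_a\Theta_a\ge\mu\Big(h_ap_a+\frac{(h_a-c_ap_a)(h_a-s_ap_a)}{s_a-c_a}\Big)=\mu\Big(c_ap_a^2+\frac{(h_a-c_ap_a)^2}{s_a-c_a}\Big)\ge\mu c_ap_a^2.$$

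Consequently,

$$H_\mu(d,v,y)\ge\|d-\hat d\|_g^2+\|v-\hat v\|_c^2+\mu\|v-v'\|_c^2.$$

The minimum of the last two terms over all $v\in\mathbb R^\alpha$ is $\frac\mu{1+\mu}\|v'-\hat v\|_c^2$. □

**Theorem 2.1** (Global guarantee for the convex penalization) *Assume (A1)–(A3) and $0<\mu\le\bar\mu$. Let $(d,v,y)$ minimize the convex function $H_\mu$ over $\Omega$, with value $H_\mu^*$. Then every $v'\in S(d)$ satisfies*

$$H_\mu^*\le F^*\le F(d,v')\le(1+1/\mu)H_\mu^*.\tag{2.6}$$

*Moreover, Theorem 1.1(i) holds.*

*Proof* Convexity is Lemma 2.2, and (2.6) follows from Lemma 2.3.

Now let the data be rational and the costs polynomial. The set $\Omega$ is the projection of a rational polytope of polynomial size, whose additional variables are the flows $v^w$. At a rational point of $\Omega$, we can find a quadratic from the proof of Lemma 2.2 that attains the maximum to any prescribed precision. Indeed, $P$ is obtained from shortest paths, and each $x_a$ by maximizing a univariate polynomial on an interval. This quadratic supplies an approximate value and an approximate subgradient of $H_\mu$. The Lipschitz constant of $H_\mu$ on $\Omega$ has a bound of polynomial bit length.

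The ellipsoid method, run in the affine hull of the polytope, therefore finds a feasible point with value at most $H_\mu^*+\eta'$ in time polynomial in the input size and $\log(1/\eta')$ (Grötschel et al. 1988). By Lemma 2.3, its demand has objective value at most $(1+1/\mu)(F^*+\eta')$. An upper bound on $F^*$ of polynomial bit length is available from $D$ and $I$. It remains to choose a rational $\mu\le\bar\mu$ close enough to $\bar\mu$, and $\eta'$ small enough. □

The value $H_\mu^*$ is a certified lower bound, so the ratio achieved on a given instance can be checked afterwards. If all costs are affine, we may restrict (2.4) to $y=t(v)$. The terms $\Theta_a$ then disappear, and the penalty is $\mu$ times the total travel time in excess of the shortest route travel time.

The Bureau of Public Roads (BPR) costs, such as $b_a+b_a'v_a^4$, have zero slope at zero flow. On counted links they satisfy (A1) only if $I_a$ stays away from zero. For $\beta>0$, the next result removes this restriction at a loss of lower order. It concerns the elastic demand assignment

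$$\text{minimize } f(v)-\vartheta(t(\hat v))^\top d+\frac\theta2\|d-\hat d\|_g^2\quad\text{subject to } d\in D,\ v\in V(d),\tag{2.7}$$

which is the model of Nguyen (1977) with a prior term added.

**Theorem 2.2** (Global guarantee for one elastic demand assignment) *Let the link costs be convex, $\hat v\in I$ and $\beta>0$. Assume (A2), (A3) and the upper bound in (A1). Suppose that every counted link has $\hat v_a>0$ and*

$$c_a\le\frac{t_a(\hat v_a/2)-t_a(0)}{\hat v_a/2}.$$

*For $\theta=\kappa/\sqrt\beta$, every solution $(d,v)$ of (2.7) satisfies $v\in S(d)$ and*

$$F(d,v)\le\Big(\frac\theta2+3+2\sqrt{1+\theta/2}\Big)F^*.$$

*Proof* Fixing $d$ in (2.7) shows that $v\in S(d)$. Let $(d^*,v^*)$ solve (1.2), and put

$$u=d-\hat d,\qquad u^*=d^*-\hat d,\qquad z=\|u-u^*\|_g,\qquad e=\|v^*-\hat v\|_c.$$

Let $\lambda,\lambda^*,\hat\lambda$ be the values of $\vartheta\circ t$ at $v,v^*,\hat v$. Test the first order condition of (2.7) with the demand $d^*$, routed on shortest routes for $t(v)$. Using (1.1), we get

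$$(d-d^*)^\top(\lambda-\hat\lambda)\le\theta\sum_wg_wu_w(u_w^*-u_w)=\frac\theta2\big(\|u^*\|_g^2-\|u\|_g^2-z^2\big).$$

By (A2), $\mathscr E(v^*,\hat v)\le e^2/\beta$. Thus (2.1) gives $(d^*-d)^\top(\lambda^*-\hat\lambda)\le\theta ez$. Adding the two inequalities and applying (2.2) and $2ez\le e^2+z^2$, we obtain

$$\mathscr E(v,v^*)+\frac\theta2\|u\|_g^2\le\frac\theta2F^*.\tag{2.8}$$

Consider a counted link with $v_a\ne v_a^*$. If $\max\{v_a,v_a^*\}\ge\hat v_a/2$, convexity shows that the secant slope between $v_a$ and $v_a^*$ is at least $c_a$. Otherwise, $|v_a-v_a^*|\le\hat v_a/2\le|v_a^*-\hat v_a|$. Hence $\|v-v^*\|_c^2\le\mathscr E(v,v^*)+e^2$. Together with (2.8) and $e^2\le F^*$, this yields

$$F(d,v)\le F^*+\big(1+\sqrt{1+\theta/2}\big)^2F^*.\qquad\square$$

For fixed $\beta>0$, both this ratio and $R(\kappa,\beta)$ are asymptotic to $\kappa/(2\sqrt\beta)$ as $\kappa\to\infty$. The hard instances below satisfy the assumptions of Theorem 2.2 when $\beta>0$ and $I$ is large enough. The classical model (2.7) is thus asymptotically optimal among polynomial time methods, unless P = NP.

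## 3 Hardness of approximation

We reduce from a form of Label Cover that goes back to Feige (1998). An instance consists of a $k$-uniform regular hypergraph $(U,E)$, finite label sets $L$ and $L'$, and maps $\pi_{e,i}:L\to L'$ for $i\in e\in E$. A labeling $(\ell_i)_{i\in U}$ *strongly satisfies* $e$ if the values $\pi_{e,i}(\ell_i)$, $i\in e$, all coincide. It *weakly satisfies* $e$ if at least two of them coincide.

**Theorem 3.1** (Label Cover; Barman et al. 2021, Proposition 3.2) *For fixed $k\ge2$ and $\delta>0$, it is NP-hard to distinguish the following cases.*

- *YES: some labeling strongly satisfies every hyperedge.*
- *NO: no labeling weakly satisfies more than a fraction $\delta$ of the hyperedges.*

We take $\delta=k^{-2}$ and fix $k$ at the end. Let $n=|U|$ and let $r$ be the degree, so that $k|E|=nr$. A *chain* of $e$ is a choice of labels $(\ell_i)_{i\in e}$ that strongly satisfies $e$. Each hyperedge has at most $|L|^k$ chains.

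Choose rational numbers $0<\kappa_0<\kappa$ and $x>0$, and define

$$\mu_0=\frac{\beta+(1+x)^2/\kappa_0^2}{x}.\tag{3.1}$$

At $\kappa_0=\kappa$ and $x=\sqrt{1+\beta\kappa^2}$, the right-hand side equals $\bar\mu$. Hence $\mu_0$ can be made arbitrarily close to $\bar\mu$. Below, the constants in $O(\cdot)$ depend only on $\kappa,\beta,\kappa_0$ and $x$.

The idea is as follows. Each hyperedge has a link whose count exceeds its flow under the prior. Drivers move onto this link only if some chain becomes cheaper. The leader can make labels cheaper by removing demand, but can afford to help most hyperedges only if the same few labels serve them all.

*The network.* It is built in three steps.

1. For each $j=(i,\ell)\in U\times L$, create nodes $o_j,o_j',z_j$, a link $(o_j,o_j')$ and the *master link* $(o_j',z_j)$.
2. For each $e\in E$, create nodes $o_e,o_e',z_e$, the *monitored link* $(o_e,o_e')$ and the *bypass* $(o_e,z_e)$.
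3. For each chain $(\ell_i)_{i\in e}$ of each $e$, create a path of $k$ links on $k+1$ new nodes. Its links are called *copies* of the $k$ labels $(i,\ell_i)$. Add a link from $o_e'$ to its first node and a link from its last node to $z_e$. For each copy of a label $j$, add a link from $o_j$ to its tail and a link from its head to $z_j$.

Let $N_j$ be the number of copies of $j$, and set

$$N=\sum_jN_j,\qquad K=k(N+1),\qquad B=x+2,\qquad T=1+KB,\qquad\sigma=kr/x.$$

The link data are as follows, and $s_a$ is the slope of $t_a$.

| Link | Cost $t_a(v_a)$ | Count $\hat v_a$ | Weight $c_a$ |
|---|---|---|---|
| master | $T+v_a-2B$ | $2B$ | $\beta$ |
| copy | $T+K(v_a-B)$ | $B$ | $K$ |
| monitored | $1+\sigma v_a$ | $(1+\mu_0)x/r$ | $\sigma$ |
| bypass | $kT+3$ | $0$ | $0$ |
| $(o_j,o_j')$ | $2$ | $0$ | $0$ |
| all others | $1$ | $0$ | $0$ |

There are three kinds of O-D pairs.

| O-D pair | Prior $\hat d_w$ | Weight $g_w$ |
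|---|---|---|
| filler pair $(o_j',z_j)$ | $B$ | $\kappa_0^{-2}$ |
| coupling pair $(o_j,z_j)$ | $(N_j+1)B$ | $G$ |
| hyperedge pair $(o_e,z_e)$ | $B$ | $G$ |

We take $D=\{d:0\le d\le2\hat d\}$ and

$$G\ge\max\Big\{nx(1+\mu_0)^2,\ \omega\sum_as_a\big/(\kappa-\kappa_0)^2\Big\}.$$

With $G$ the least such integer, the size of the instance and all its numbers are polynomially bounded.

The network is acyclic. The nodes $o_j,o_e$ have no entering links, the nodes $z_j,z_e$ have no leaving links, and a chain contains at most one copy of any label. The routes are therefore exactly the following:

- A filler pair uses its master link.
- The coupling pair of $j$ uses the master link of $j$ or one copy of $j$, with an additional cost of $2$ in either case.
- A hyperedge pair uses its bypass, or its monitored link followed by one complete chain of that hyperedge.

Under the prior, let each coupling pair send $B$ along each of its routes, and let the hyperedge pairs use their bypasses. All masters and copies then cost $T$, and each chain route costs $kT+3$. This flow $v^0$ belongs to $S(\hat d)$.

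**Lemma 3.1** (Parameters of the instance) *The instance satisfies (A1)–(A3).*

*Proof* Conditions (A1) and (A2) can be read from the table. Write $u=u'+u''$, where $u'$ is supported on the filler pairs and $u''$ on the others. For every $P$, we have $\|Pu'\|_s=\kappa_0\|u'\|_g$ and

$$\|Pu''\|_s\le\Big(\sum_as_a\Big)^{1/2}\sum_w|u_w''|\le\Big(\frac\omega G\sum_as_a\Big)^{1/2}\|u''\|_g\le(\kappa-\kappa_0)\|u''\|_g.$$

The triangle inequality gives (A3). □

**Lemma 3.2** (Completeness) *In the YES case, $F^*/n\le x\mu_0(1+\mu_0)+O(1/k)$.*

*Proof* Fix a labeling that strongly satisfies all hyperedges. It selects $n$ labels $j$ and one chain of each hyperedge. Each selected label lies on exactly $r$ selected chains.

For every selected $j$, lower the filler demand by $1+x+N_j/K$. This is feasible because $N_j/K\le1/k$. Leave all other demands unchanged, and route the traffic as follows. Each hyperedge pair sends $x/r$ along its selected chain and the rest along its bypass. The coupling pair of a selected $j$ brings the total flow on each copy of $j$ to $B-1/K$. It sends its remaining demand, which is $B+x+N_j/K$, along the master link. The other coupling pairs behave as in $v^0$.

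A selected master link now carries $2B-1$. Thus selected masters and their copies cost $T-1$, while the other masters and copies cost $T$. Each monitored link costs $1+k$. A selected chain route costs $kT+3$, the same as the bypass, and no chain route costs less. The flow is therefore an equilibrium.

The masters contribute $n\beta$ to $F$, and the filler pairs at most $n(1+x+1/k)^2/\kappa_0^2$. The copies contribute at most $N/K\le1/k$. The monitored links contribute $|E|\sigma(\mu_0x/r)^2=nx\mu_0^2$. The claim follows from (3.1). □

**Lemma 3.3** (Soundness) *In the NO case, $F^*/n\ge x(1+\mu_0)^2-O(k^{-1/2})$.*

*Proof* Let $d\in D$ and $v\in S(d)$. We may assume $F(d,v)\le nx(1+\mu_0)^2$. Let $\xi_j$ be the positive part of $T$ minus the cost of the master link of $j$. Applying (2.3) to $v$ and $v^0$ gives

$$\sum_j\xi_j^2\le Cn,\qquad C=\kappa^2x(1+\mu_0)^2.\tag{3.2}$$

We claim that every copy of $j$ costs at least $T-\xi_j$. Otherwise, some copy is cheaper than the master link and costs less than $T$. The coupling pair of $j$ then uses only copies, and each copy it uses carries less than $B$. Its demand is thus at most $N_jB$, which lies $B$ below its prior. This gives $F(d,v)\ge GB^2>nx(1+\mu_0)^2$, a contradiction.

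Write the flow on the monitored link of $e$ as $\psi_ex/r$, so that its cost is $1+k\psi_e$. If $\psi_e>0$, some chain route of $e$ is used and costs no more than the bypass. By the claim, this chain $(\ell_i)_{i\in e}$ satisfies

$$k\psi_e\le\sum_{i\in e}\xi_{(i,\ell_i)}.\tag{3.3}$$

Put $X_i=(\sum_\ell\xi_{(i,\ell)}^2)^{1/2}$. Label the vertices independently, giving $i$ the label $\ell$ with probability $\xi_{(i,\ell)}^2/X_i^2$, or an arbitrary label if $X_i=0$. Let $q_e$ be the probability that $e$ is weakly satisfied. In the NO case, the average of $q_e$ over $E$ is at most $k^{-2}$.

Any two labels of a chain weakly satisfy its hyperedge. Hence, for distinct $i,i'\in e$,

$$\xi_{(i,\ell_i)}\,\xi_{(i',\ell_{i'})}\le X_iX_{i'}\sqrt{q_e}.$$

Set $Y_e=k^{-1}\sum_{i\in e}X_i^2$. Squaring (3.3) and using $(\sum_{i\in e}X_i)^2\le k^2Y_e$, we obtain

$$\psi_e^2\le Y_e\big(1/k+\sqrt{q_e}\big).$$

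This also holds when $\psi_e=0$. By regularity and (3.2), the average of $Y_e$ is at most $C$. The Cauchy-Schwarz and Jensen inequalities now show that the average of $\psi_e$ is at most $\sqrt{2C/k}$.

Counting only the monitored links, we conclude that

$$F(d,v)\ge\frac{nx}{|E|}\sum_{e\in E}(1+\mu_0-\psi_e)^2\ge nx\Big((1+\mu_0)^2-2(1+\mu_0)\sqrt{2C/k}\Big).\qquad\square$$

*Proof of Theorem 1.1(ii)* Choose $\kappa_0$ and $x$ with $1+1/\mu_0>R(\kappa,\beta)-\varepsilon/2$. As $k\to\infty$, the ratio of the bounds in Lemmas 3.3 and 3.2 tends to $1+1/\mu_0$. Fix $k$ so large that this ratio exceeds $R(\kappa,\beta)-\varepsilon$. Let $Z$ be $n$ times the bound of Lemma 3.2, and apply Theorem 3.1 and Lemma 3.1. □

With affine costs, the objective value of a given demand can be evaluated by convex quadratic programming. It is therefore also NP-hard to find a demand with a ratio smaller than $R(\kappa,\beta)$ by any fixed amount.

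The theorem locates the exact point at which the penalized problem stops being tractable.

**Corollary 3.1** (Threshold for the penalty parameter) *On the instances of Theorem 1.1, $H_\mu^*$ can be computed to any precision in polynomial time for fixed rational $\mu\in(0,\bar\mu]$. For every fixed $\mu>\bar\mu$, it is NP-hard to approximate within some constant factor larger than one.*

*Proof* The first assertion was shown in the proof of Theorem 2.1. Lemma 2.3 gives $H_\mu^*\le F^*\le(1+1/\mu)H_\mu^*$ for every $\mu>0$. If $\mu>\bar\mu$, then $1+1/\mu<R(\kappa,\beta)$, so Theorem 1.1(ii) applies. □

The reduction used unequal weights and links of constant cost. Neither is responsible for the hardness.

**Corollary 3.2** (Ordinary least squares) *For $\beta\in\{0,1\}$, Theorem 1.1(ii) remains true if all link costs have slope one, all $g_w$ are equal, and $c_a\in\{0,1\}$. For $\beta=1$, every link is counted.*

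*Proof* We modify the instance in three steps, using integers $J$ and $J'$.

First, replace each filler pair by $J$ pairs. Each has a new origin, joined to $o_j'$ by a link of cost one, as well as prior $B/J$ and demand bounds $[0,2B/J]$. Give every O-D pair the weight $J/\kappa_0^2$, with $J$ so large that this is an admissible value of $G$. It is optimal to split a filler demand equally. The optimal value is thus that of the original instance with $G=J/\kappa_0^2$.

Second, add $v_a/J'$ to each constant link cost, and give that link count zero and weight $1/J'$. Let $\tilde t$ and $\tilde c$ be the new costs and weights, and let $M$ bound the total demand on $D$. For the old and new equilibria $v$ and $\tilde v$ at the same demand, the equilibrium inequalities give

$$\|v-\tilde v\|_{\tilde c}^2\le(\tilde t(v)-\tilde t(\tilde v))^\top(v-\tilde v)\le(\tilde t(v)-t(v))^\top(v-\tilde v)\le\alpha M^2/J'.$$

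The added count terms, evaluated at $v$, are also at most $\alpha M^2/J'$. Hence $\sqrt{F^*}$ changes by at most $2M\sqrt{\alpha/J'}$. Once $J$ is fixed, a polynomially large $J'$ makes this negligible.

Third, replace each link of slope $p/q$, other than a master, by $q$ parallel paths of $p$ links of slope one and weight one. Divide its cost at zero flow by $p$ and its count by $q$. Equilibrium flows split equally among these paths, so $F$ is unchanged.

It remains to check (A3). Every route now has at most $h$ links, where $h$ is polynomially bounded and independent of $J$ and $J'$. A filler route consists of a private link and a master link shared by $J$ filler pairs. With $\omega$ the original number of pairs, the argument of Lemma 3.1 gives

$$\|Pu\|\le\big(\sqrt J+1+\sqrt{\omega h}\big)\|u\|=\kappa_0\Big(1+\frac{1+\sqrt{\omega h}}{\sqrt J}\Big)\|u\|_g.$$

A polynomially large $J$ makes the last factor at most $\kappa$. □

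## 4 Setting of the tolls

We now fix the demand $d$ and let the leader choose tolls $\tau$ in a polytope $\Gamma\subset\mathbb R^\alpha_+$, with $\tau_a=0$ outside a set $\mathscr T$ of tollable links. Let $S(\tau)$ be the set of equilibria for the costs $t(v)+\tau$. The authority wishes to approach target flows $\hat v$ while staying near the current tolls $\hat\tau$. Its problem is to

$$\text{minimize } F(\tau,v)=\sum_{a\in\mathscr T}g_a(\tau_a-\hat\tau_a)^2+\|v-\hat v\|_c^2\quad\text{subject to }\tau\in\Gamma,\ v\in S(\tau).\tag{4.1}$$

**Theorem 4.1** (Approximation threshold for road pricing with targets) *Fix rational $\kappa>0$ and $\beta\in[0,1]$. Consider the rational instances of (4.1) with affine costs of slopes $s_a$, such that $\beta s_a\le c_a\le s_a$ for all $a$ and $\kappa^2g_as_a\ge1$ for $a\in\mathscr T$. Both assertions of Theorem 1.1 hold for these instances, with $\tau\in\Gamma$ in place of $d\in D$ and with the same ratio $R(\kappa,\beta)$.*

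*Proof* For (i), minimize

$$F(\tau,v)+\mu\big((t(v)+\tau)^\top v-d^\top\vartheta(t(v)+\tau)\big)$$

over $\tau\in\Gamma$ and $v\in V(d)$, with each $v_a$ bounded by the total demand. Since $d$ is fixed, the term $-d^\top\vartheta(t(v)+\tau)$ is convex. On a tollable link, the remaining quadratic part is

$$g_a\tau_a^2+\mu\tau_av_a+(c_a+\mu s_a)v_a^2.$$

It is nonnegative for $\mu\le\bar\mu$, because $4g_a(c_a+\mu s_a)\ge4(\beta+\mu)/\kappa^2\ge\mu^2$. On the other links it is $(c_a+\mu s_a)v_a^2\ge0$. The problem is thus convex.

The penalty vanishes at equilibria. For $v'\in S(\tau)$, the argument for (2.5) shows that it is at least $\mu\,\mathscr E(v,v')\ge\mu\|v-v'\|_c^2$. The proof concludes as in Lemma 2.3 and Theorem 2.1.

For (ii), take the network of Sect. 3. Delete the filler pairs and fix all other demands at their priors. Put a toll $\tau_j\in[0,2B]$ on the master link of $j$, with $\hat\tau_j=B$ and weight $\kappa^{-2}$, and change the target flow of that link to $B$. The toll enters the cost of the master exactly as the filler demand did. Replace (3.1) by

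$$\mu_0=\frac{\beta x^2+(1+x)^2/\kappa^2}{x},$$

which equals $\bar\mu$ at $x=(1+\beta\kappa^2)^{-1/2}$. Choose a rational $x$ close to this value.

In the YES case, lower each selected toll by $1+x+N_j/K$ and route the remaining pairs as in Lemma 3.2. A selected master exceeds its target by $x+N_j/K$. With the new $\mu_0$, we again obtain $F^*/n\le x\mu_0(1+\mu_0)+O(1/k)$.

In the NO case, assume $F(\tau,v)\le nx(1+\mu_0)^2$ and define $\xi_j$ from the cost of the master including its toll. If $\xi_j>0$, every copy used by the coupling pair of $j$ costs less than $T$ and so carries less than $B$. The master then carries at least $B$, which implies $\xi_j\le B-\tau_j$. This gives (3.2). The claim about copies in Lemma 3.3 holds because the coupling demands are fixed. The rest of that proof and the choice of $k$ are unchanged. □

## 5 Final remarks

The guarantees in this paper concern the value of the estimation criterion. They do not assert that the true O-D matrix is recovered, which the counts generally do not permit. The algorithms take valid constants $\kappa$ and $\beta$ as input, and conservative constants give correspondingly weaker bounds.

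The threshold is a worst case over all networks. Our hard instances have many origins and are not designed to be planar, so special network classes may admit better ratios. Route capacities, nonseparable costs and entropy criteria are not covered. Nor have we determined the exact threshold under the weaker assumptions of Theorem 2.2, for which our bounds agree only to first order in $\kappa$.
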